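# APPROXIMATE CAUCHY MEAN VALUE FUNCTIONS: EXPONENTIAL INSTABILITY OF THE PROPERTY AND LOGARITHMIC STABILITY OF THE ISOTONIZATION

Claude

*Autonomous unpublished manuscript*

> We study real functions $M$ on the nonempty subsets of a $k$ point set such that $M(A+B)$ is within $\delta$ of the interval between $M(A)$ and $M(B)$ for all disjoint $A$ and $B$. The largest possible $L_\infty$ distance from such an $M$ to the functions with the exact Cauchy mean value property is shown to be of order $2^k\delta$. Isotonization is far less sensitive. On every partial order the norm reducing property holds up to an error of $\delta\lceil\log_2k\rceil$, and the max-min and min-max formulas differ by at most $(1+o(1))\delta\log_2k$. The first bound is attained, and the second is attained asymptotically by orders of width two. On a linear order the two formulas differ by at most $2\delta$.

*AMS subject classifications.* Primary 62G05; Secondary 39B82, 06A07.

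*Key words and phrases.* Cauchy mean value functions, isotonic estimation, norm reducing, Hyers–Ulam stability.

Let $S=\{s_1,\dots,s_k\}$, let $M$ be a real function on the nonempty subsets of $S$, and write $A+B$ for the union of disjoint sets. The *defect* $\delta(M)$ is the least $\delta\ge0$ such that

$$\min\{M(A),M(B)\}-\delta\le M(A+B)\le\max\{M(A),M(B)\}+\delta\tag{1}$$

for all nonempty disjoint $A$ and $B$. The functions of defect zero are the Cauchy mean value functions of Robertson and Wright (1974).

Given a partial order $\ll$ on $S$, the letters $L$ and $L'$ denote upper layers, that is, sets which contain every point above any of their points. Let $\mathscr V(L)$ be the family of upper layers properly contained in $L$, and put $\alpha(s)=M(\{s\})$. Robertson and Wright consider three isotonizations:

$$\hat\alpha(s)=\max_{L\ni s}\min_{L'\not\ni s}M(L-L'),\qquad \bar\alpha(s)=\min_{L'\not\ni s}\max_{L\ni s}M(L-L'),$$

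$$\alpha^*(s)=\max_{L\ni s}\min_{L'\in\mathscr V(L)}M(L-L').$$

For any $M$ we have $\alpha^*\le\hat\alpha\le\bar\alpha$. When $\delta(M)=0$ the three coincide, and their $L_\infty$ distance from each isotone function is at most that of $\alpha$.

In applications $M(A)$ is a statistic of the pooled samples taken at the points of $A$. Robertson and Wright use the mode to show that both conclusions can fail without the mean value property. We ask how much is lost when the property fails only slightly. A natural approach is to replace $M$ by a nearby function of defect zero. Accordingly, let $c(k)$ be the least constant such that for every $M$ there is a Cauchy mean value function $N$ with

$$\max_A|M(A)-N(A)|\le c(k)\,\delta(M).$$

Our first theorem says that, up to a constant factor, such a replacement can cost one defect for every subset of $S$.

**THEOREM 1.** *For every $k$,*

$$2^{k-32}-1\le c(k)\le 2^{k-1}-1.$$

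**PROOF OF THE UPPER BOUND.** Arrange the values of $M$ in increasing order and cut the list at every gap longer than $\delta(M)$. Let $N(A)$ be the midpoint of the range of the piece containing $M(A)$. By (1), $M(A+B)$ cannot lie in a piece above, or below, those of both $M(A)$ and $M(B)$. Hence $\delta(N)=0$. There are at most $2^k-1$ values, so each piece has range at most $(2^k-2)\delta(M)$. ∎

For the lower bound we construct a long sequence of sets along which $M$ falls, while every nearby Cauchy mean value function is forced to be nondecreasing. The sequence counts down in binary. Auxiliary points are needed to steer the count. We reuse them as low order digits, so that only 32 points are not digits.

A *potential* on a finite set $V$ is a function from the subsets of $V$ to $[-\infty,\infty]$ which is nondecreasing under inclusion. A *complex* is a family of subsets of $V$, possibly the empty family, which contains all subsets of its members.

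A *network on $V$ with slack $\varepsilon$* is a finite bipartite graph of *top* and *bottom* nodes, with a potential $f_u$ at each node $u$ and a complex $\mathscr B_{uv}$ on each edge $uv$ ($u$ top, $v$ bottom). We require, for each edge and all disjoint $E,B\subset V$, that

$$\begin{aligned}f_u(E+B)&\le f_v(E)+\varepsilon&&\text{if }B\in\mathscr B_{uv},\\ f_u(E+B)&\ge f_v(E)-\varepsilon&&\text{if }B\notin\mathscr B_{uv}.\end{aligned}\tag{2}$$

A *position* is a pair $(u,W)$ consisting of a node and a subset of $V$, and its potential is $f_u(W)$. The *moves* along the edge $uv$ are

$$(u,E+B)\to(v,E)\quad\text{for }B\in\mathscr B_{uv},\qquad (v,E)\to(u,E+B)\quad\text{for }B\notin\mathscr B_{uv}.$$

By (2), a move lowers the potential by at most $\varepsilon$. We write $\rightsquigarrow$ for a finite sequence of moves. The first lemma merges a network into a single edge.

**LEMMA 1.** *Suppose a network on $V$ with slack $\varepsilon$ has at most $p$ top nodes and at most $\binom{2r}{r}$ bottom nodes. Let $K$ be a set of $2p+2r$ points disjoint from $V$. Then there is a network on $K+V$ with slack $\varepsilon$ which consists of one edge, with top node $U$ and top potential $F$, and there are sets $Z_u\subset K$, with the following properties. For all top nodes $u,u'$ of the given network and all $W,W'\subset V$,*

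(i) $F(Z_u+W)=f_u(W)$;

(ii) $(u,W)\rightsquigarrow(u',W')$ *implies* $(U,Z_u+W)\rightsquigarrow(U,Z_{u'}+W')$.

**PROOF.** After adding isolated nodes we may suppose that the top nodes are $1,\dots,p$ and that there are exactly $\binom{2r}{r}$ bottom nodes. Write $K=\{a_1,b_1,\dots,a_p,b_p\}+C$ with $|C|=2r$, and index the $r$ point subsets $C_v$ of $C$ by the bottom nodes. For top nodes $u$ and bottom nodes $v$ put

$$Z_u=\{a_u\}+\{b_i:i\ne u\}+C,\qquad Z_v=\{b_i:i\text{ is not adjacent to }v\}+(C-C_v).$$

Then $Z_v\subset Z_u$ when $u$ and $v$ are adjacent.

Define an additive weight by $\omega(b_i)=3^i$, $\omega(a_i)=3^i+3^{p+1}$, and $\omega=0$ on $C+V$. All the top sets $Z_u$ have the same weight $\omega_0$. By expansion in base three, $\omega(A)$ determines each $|A\cap\{a_i,b_i\}|$ and the number of $a$'s in $A$.

We classify the subsets of $K+V$ as low, critical or high in three ways. These define the top potential $F$, the bottom potential $G$ and the complex $\mathscr B$. To *compare* a weight with a number means to call the set low, critical or high according as its weight is smaller, equal or larger.

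* For $F$, the set $A$ is low if $C\not\subset A$. Otherwise compare $\omega(A)$ with $\omega_0$. A set is critical exactly when $A\cap K=Z_u$ for a top node $u$, and we then put $F(A)=f_u(A\cap V)$.
* For $G$, the set $E$ is low if $|E\cap C|<r$ and high if $|E\cap C|>r$. If $E\cap C=C-C_v$, compare $\omega(E)$ with $\omega(Z_v)$. Such a set is critical exactly when $E\cap K=Z_v$, and we then put $G(E)=f_v(E\cap V)$.
* For $\mathscr B$, the set $B$ is low if $|B\cap C|<r$ and high if $|B\cap C|>r$. If $B\cap C=C_v$, compare $\omega(B)$ with $\omega_0-\omega(Z_v)$. Such a set is critical exactly when $B\cap K=Z_u-Z_v$ for some $u$ adjacent to $v$. We then put $B$ in $\mathscr B$ if and only if $B\cap V\in\mathscr B_{uv}$.

Let $F$ and $G$ be $-\infty$ on their low sets and $+\infty$ on their high sets. Let $\mathscr B$ contain all of its low sets and none of its high sets. In each classification, adding a point of $K$ to a critical or high set produces a high set, and adding a point of $V$ does not change the class. Therefore $F$ and $G$ are potentials and $\mathscr B$ is a complex.

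To verify (2), let $E$ and $B$ be disjoint. Suppose first that $C\not\subset E+B$. Then $F(E+B)=-\infty$, which settles the case $B\in\mathscr B$. If $B\notin\mathscr B$, then $|B\cap C|\ge r$, so $|E\cap C|<r$ and $G(E)=-\infty$.

Now let $C\subset E+B$. If $|B\cap C|<r$, then $B\in\mathscr B$ and $G(E)=+\infty$. If $|B\cap C|>r$, then $B\notin\mathscr B$ and $G(E)=-\infty$. There remains the case $B\cap C=C_v$, $E\cap C=C-C_v$. Put

$$\xi=\omega(E)-\omega(Z_v),\qquad\eta=\omega(B)-\omega_0+\omega(Z_v),$$

so that $\xi+\eta=\omega(E+B)-\omega_0$.

* If $\eta<0$, then $B\in\mathscr B$, and either $\xi>0$ or $\xi+\eta<0$. Thus $G(E)=+\infty$ or $F(E+B)=-\infty$.
* If $\eta>0$, then $B\notin\mathscr B$, and in the same way $G(E)=-\infty$ or $F(E+B)=+\infty$.
* If $\eta=0$ and $\xi\ne0$, then $F(E+B)$ and $G(E)$ are the same infinite value.
* If $\xi=\eta=0$, all three sets are critical, and the required inequality is (2) for an edge $uv$ of the given network.

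Property (i) holds by definition. A move along $uv$ which removes or adds $B$ is reproduced by removing or adding $(Z_u-Z_v)+B$, and this gives (ii). ∎

The next lemma passes between two top nodes while rewriting a designated part of the set.

**LEMMA 2.** *Let $u,u'$ be top nodes of a network on $K+Y$ with slack zero. Suppose $Z,Z'\subset K$ satisfy $f_u(Z+W)=f_{u'}(Z'+W)$ for all $W\subset Y$. By adding four top nodes and five bottom nodes, keeping slack zero, one can arrange that $(u,Z+W)\rightsquigarrow(u',Z'+W)$ for all $W\subset Y$.*

**PROOF.** Let $\phi(W)=f_u(Z+W)$. For $X\subset K$ define the potentials

$$\phi^X(A)=\begin{cases}\phi(A\cap Y),&A\cap K\subset X,\\+\infty,&\text{otherwise,}\end{cases}\qquad\phi_X(A)=\begin{cases}\phi(A\cap Y),&A\supset X,\\-\infty,&\text{otherwise.}\end{cases}$$

Then $f_u\le\phi^Z\le\phi^\varnothing$ and $\phi_K\le\phi_{Z'}\le f_{u'}$. Add top nodes with the potentials $\phi^Z,\phi^\varnothing,\phi_K,\phi_{Z'}$, and refer to these nodes by their potentials. We provide the five passages

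$$(u,Z+W)\rightsquigarrow(\phi^Z,Z+W)\rightsquigarrow(\phi^\varnothing,W)\rightsquigarrow(\phi_K,K+W)\rightsquigarrow(\phi_{Z'},K+W)\rightsquigarrow(u',Z'+W).$$

Suppose two top nodes have potentials $f\le f'$, and $f(A)$ depends only on $A-D$. Add a bottom node with potential $f$. Join it to the first node by the complex of all subsets of $D$, and to the second by the empty family. Both edges satisfy (2), and two moves lead from the set $A$ at the first node to the set $A-D$ at the second. Taking $D=\varnothing,\ Z,\ \varnothing,\ K-Z'$ gives the first, second, fourth and fifth passages.

For the third, add a bottom node with potential $\phi^\varnothing$. Join it to the top node $\phi^\varnothing$ by the complex $\{\varnothing\}$, for which (2) is clear, and to $\phi_K$ by the complex $\{B:B\not\supset K\}$. If $B\not\supset K$, then either $E$ meets $K$ and $\phi^\varnothing(E)=+\infty$, or $\phi_K(E+B)=-\infty$. If $B\supset K$, then $E\subset Y$ and $\phi_K(E+B)\ge\phi(E)=\phi^\varnothing(E)$. So (2) holds on this edge also. The passage consists of removing $\varnothing$ and adding $K$. ∎

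For a finite set $W$ of nonnegative integers let $\langle W\rangle=\sum_{i\in W}2^i$. The point of the third lemma is that the number of nodes does not grow with $n$.

**LEMMA 3.** *For each $n\ge1$ there is a network on $V=\{0,\dots,n-1\}$ with slack zero, at most 11 top nodes and at most 41 bottom nodes, with the following property. Two of its top nodes, $\mathrm{in}$ and $\mathrm{out}$, have potentials $\langle W\rangle$ and $\langle W\rangle+1$, and*

$$(\mathrm{in},W)\rightsquigarrow(\mathrm{out},W')\quad\text{whenever }\langle W'\rangle=\langle W\rangle-1.$$

**PROOF.** For $0\le i<\min(n,30)$ take a bottom node $v_i$ with potential $\langle E\rangle+2^i$. Join it to $\mathrm{in}$ by the complex $\{B:\langle B\rangle\le2^i\}$ and to $\mathrm{out}$ by the complex $\{B:\langle B\rangle<2^i-1\}$. Condition (2) follows from the additivity of $\langle\cdot\rangle$. If $i$ is the least element of $W$, we pass from $\mathrm{in}$ to $\mathrm{out}$ through $v_i$ by removing $\{i\}$ and adding $\{0,\dots,i-1\}$. This proves the lemma for $n\le30$.

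For $n>30$ we use induction. Let $K=\{0,\dots,29\}$ and $Y=V-K$. The nodes $v_i$ take care of every $W$ which meets $K$.

Take the network given by the lemma for $n-30$, relabel its points as $Y$, and multiply its potentials by $2^{30}$. Apply Lemma 1 to it with $p=11$ and $r=4$, so that $\binom{2r}{r}=70$, *using $K$ as the set of 30 auxiliary points*. We obtain a single edge on $V$, with top node $U$, and sets $Z,Z'\subset K$ such that for $W,W'\subset Y$

$$F(Z+W)=\langle W\rangle,\qquad F(Z'+W)=\langle W\rangle+2^{30},$$

$$(U,Z+W)\rightsquigarrow(U,Z'+W')\quad\text{if }\langle W'\rangle=\langle W\rangle-2^{30}.$$

Adjoin this edge to the network formed by $\mathrm{in}$, $\mathrm{out}$ and the $v_i$. For $W\subset Y$ we have $f_{\mathrm{in}}(W)=F(Z+W)$ and $F(Z'+W)=f_{\mathrm{out}}(K+W)$, so Lemma 2 may be applied twice. For nonempty $W\subset Y$, with $W'$ as above, this yields

$$(\mathrm{in},W)\rightsquigarrow(U,Z+W)\rightsquigarrow(U,Z'+W')\rightsquigarrow(\mathrm{out},K+W'),$$

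and $\langle K+W'\rangle=\langle W\rangle-1$. There are $3+8=11$ top nodes and $30+1+10=41$ bottom nodes. ∎

**PROOF OF THE LOWER BOUND IN THEOREM 1.** We may assume that $n=k-32\ge1$. To the network of Lemma 3 add a bottom node with potential $\langle E\rangle+\frac12$. Join it to $\mathrm{out}$ by $\{\varnothing\}$ and to $\mathrm{in}$ by the empty family. The result is a network with slack $\frac12$ in which $(\mathrm{out},W)\rightsquigarrow(\mathrm{in},W)$ for every $W$. Hence $(\mathrm{in},V)\rightsquigarrow(\mathrm{in},\varnothing)$.

Lemma 1 now gives a single edge with slack $\frac12$ on a set $V'$ of $n+30$ points, with potentials $F,G$ and complex $\mathscr B$. It also gives a sequence of moves which starts at potential $2^n-1$ and ends at potential $0$. Since no move lowers the potential by more than $\frac12$, all potentials in this sequence are finite.

Let $S=V'+\{y,z\}$. For $W\subset V'$ define

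$$M_0(W)=+\infty\quad(W\neq\varnothing),\qquad M_0(W+\{z\})=\begin{cases}-\infty,&W\in\mathscr B,\\+\infty,&W\notin\mathscr B,\end{cases}$$

$$M_0(W+\{y\})=G(W),\qquad M_0(W+\{y,z\})=F(W).$$

Then $M_0$ satisfies (1) with $\delta=\frac12$. Indeed, if one of the two sets in (1), say $B$, is contained in $V'$, then $M_0(A)\le M_0(A+B)\le M_0(B)$ by monotonicity. Otherwise one set contains $y$ and the other contains $z$, and (1) is exactly (2).

Choose $R$ exceeding by more than $2^n$ the absolute value of every potential in the sequence. Let $M$ be $M_0$ truncated to $[-R,R]$. Truncation preserves (1), so $\delta(M)\le\frac12$.

Put $d=(2^n-1)/2$, and suppose that a Cauchy mean value function $N$ satisfies $|N-M|<d$ everywhere. Identify a top position having set $W$ with $W+\{y,z\}$, and a bottom position having set $E$ with $E+\{y\}$. Consider a move of the sequence, and let $E$ and $B$ be the sets which it involves.

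* If $B\in\mathscr B$, the choice of $R$ gives $N(B+\{z\})<N(E+\{y\})$. Hence $N(E+B+\{y,z\})\le N(E+\{y\})$.
* If $B\notin\mathscr B$, both inequalities are reversed.

In either case the move does not decrease $N$. But $N>2^n-1-d=d$ at the start and $N<d$ at the end, a contradiction. Therefore $c(k)\ge2d=2^n-1$. ∎

The constant 32 has not been optimized. If one omits the induction in Lemma 3 and uses $v_0,\dots,v_{n-1}$ only, the same proof gives $c(n+2r+6)\ge2^n-1$ whenever $\binom{2r}{r}>n$. For instance, $c(30)\ge2^{18}-1$.

Isotonization uses $M$ only on the family $\mathscr D$ of nonempty sets $L-L'$. Restricting the replacement to $\mathscr D$ does not help when the order is wide. Call $N$ a Cauchy mean value function *on $\mathscr D$* if it satisfies (1) with $\delta=0$ whenever $A,B,A+B\in\mathscr D$.

**COROLLARY.** *If $\ll$ has an antichain of $w$ points, there is an $M$ with $\delta(M)\le1$ whose $L_\infty$ distance on $\mathscr D$ from every Cauchy mean value function on $\mathscr D$ is at least $2^{w-32}-1$.*

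**PROOF.** We may assume $w>32$. Let $Q$ be the antichain, and let $M_1$ be twice the function just constructed, on the set $Q$. Put $M(A)=M_1(A\cap Q)$ if $A$ meets $Q$, and $M(A)=0$ otherwise. Then $\delta(M)\le1$. Every nonempty $A\subset Q$ is the set of minimal points of the upper layer it generates, and so belongs to $\mathscr D$. The restriction to $Q$ of a Cauchy mean value function on $\mathscr D$ therefore has defect zero, and the preceding proof applies. ∎

Questions of this kind go back to Hyers and Ulam (1952), who treated approximately convex functions. There the best constant grows logarithmically with the dimension; see Dilworth, Howard and Roberts (2002). For set functions the closest result known to us is that of Kalton and Roberts (1983). If $f(\varnothing)=0$ and $|f(A+B)-f(A)-f(B)|\le\delta$ for all disjoint $A,B$, then $f$ is within $44.5\delta$ of an additive function, whatever the size of $S$. Feige, Feldman and Talgam-Cohen (2020) lowered this constant. Theorem 1 shows that the mean value property behaves in the opposite way.

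The use of a binary counter to force exponentially long paths is a familiar device. A path of length proportional to $2^k$ is also reminiscent of the induced paths in the cube found by Evdokimov (1969). We do not use his construction.

Bladt, Henzi, van den Heuvel and Ziegel (2026) met the replacement problem in practice. They observe that the Kaplan–Meier estimator lacks the mean value property, and they restore it on the intervals of a linear order by a recursive clamping. Theorem 4 below bounds the change made by their recursion. The function in Theorem 1 is artificial, and we do not claim that any familiar statistic behaves as badly.

We now show that the conclusions of Robertson and Wright survive with logarithmic errors, although Theorem 1 prevents us from deducing this from the exact case. From here on $\delta>0$ and $\delta(M)\le\delta$. The second inequality of the next lemma is the merging bound of Golumbic (1976).

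**LEMMA 4.** *If $A=A_1+\dots+A_m$ with all $A_i$ nonempty, then*

$$M(A)\le\max_iM(A_i)+\delta\lceil\log_2m\rceil,\qquad M(A)\le\delta+\delta\log_2\sum_i2^{M(A_i)/\delta}.$$

*The same inequalities hold for $-M$.*

**PROOF.** Take $\delta=1$. If nonnegative integers $l_i$ satisfy $\sum2^{-l_i}\le1$, then by Kraft's theorem (Cover and Thomas (2006), Theorem 5.2.1) there is a binary tree with $m$ leaves whose $i$th leaf has depth at most $l_i$. Pooling the $A_i$ along this tree and using (1) gives $M(A)\le\max_i(M(A_i)+l_i)$. Take first $l_i=\lceil\log_2m\rceil$, and then $l_i=\lceil\log_2\sum_j2^{M(A_j)}-M(A_i)\rceil$. Finally, $\delta(-M)=\delta(M)$. ∎

With this lemma, the argument for Theorem 1 of Robertson and Wright (1974) gives an approximate norm reducing property.

**THEOREM 2.** *For every partial order and every isotone $\theta$,*

$$\max_s|\hat\alpha(s)-\theta(s)|\le\max_s|\alpha(s)-\theta(s)|+\delta\lceil\log_2k\rceil,$$

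*and the same holds for $\bar\alpha$ and $\alpha^*$. For each $k$, equality can occur for $\hat\alpha$.*

**PROOF.** Fix $s$ and let $e$ denote the right side. By Lemma 4 applied to single points, $M\le\theta(s)+e$ on every nonempty subset of $\{\theta\le\theta(s)\}$. Likewise $M\ge\theta(s)-e$ on every nonempty subset of $\{\theta\ge\theta(s)\}$. The choice $L'=\{\theta>\theta(s)\}$ gives $\bar\alpha(s)\le\theta(s)+e$, and the choice $L=\{\theta\ge\theta(s)\}$ gives $\alpha^*(s)\ge\theta(s)-e$. For equality see Example 2. ∎

We turn to computation. For $\delta(M)=0$, Robertson and Wright (1974, 1980) obtain the isotonization by repeatedly removing a set $L_i-L_{i+1}$ on which $M$ is least. With a positive defect this algorithm can be wrong by an arbitrary amount (Example 3). It becomes stable if $M$ is replaced, as the criterion to be minimized, by

$$\rho(E)=\max\{M(E\cap L):E\cap L\ne\varnothing\}-\delta\log_2|E|.$$

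Let $L_1=S$. As long as $L_i\ne\varnothing$, choose $L_{i+1}\in\mathscr V(L_i)$ to minimize $\rho(L_i-L_{i+1})$, and put $E_i=L_i-L_{i+1}$. Define the isotone function

$$\tau(s)=\max_{j\le i}\rho(E_j)\qquad\text{for }s\in E_i.$$

Write $H_k=1+\frac12+\dots+\frac1k$.

**THEOREM 3.** *For every partial order,*

$$\tau-\delta\log_2(2H_k)\le\alpha^*\le\hat\alpha\le\bar\alpha\le\tau+\delta\log_2(2k).$$

*In particular $\bar\alpha-\alpha^*\le\delta\log_2(4kH_k)=(1+o(1))\delta\log_2k$. For each $k\ge3$ there are an order of width two, an $M$ with $\delta(M)\le\delta$ and a point $s$ for which $\bar\alpha(s)-\hat\alpha(s)\ge\delta\lceil\log_2(k-2)\rceil$.*

**PROOF.** Take $\delta=1$, fix $s\in E_i$, and put $t=\tau(s)$. For any $L\ni s$, the set $L-L_{i+1}$ is the disjoint union of the nonempty sets among $E_j\cap L$, $j\le i$. For each of these, $2^{M(E_j\cap L)}\le2^t|E_j|$. Lemma 4 gives $M(L-L_{i+1})\le1+t+\log_2k$. Since $s\notin L_{i+1}$, this proves the upper bound.

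For the lower bound choose $j\le i$ with $\rho(E_j)=t$, and note that $s\in L_j$. Let $E=L_j-L'$ with $L'\in\mathscr V(L_j)$. By the choice of $L_{j+1}$ we have $\rho(E)\ge t$. So there is a nonempty set $Q_1=E\cap L$ with $2^{-M(Q_1)}\le2^{-t}/|E|$. The remainder

$$E-Q_1=L_j-\bigl(L'\cup(L\cap L_j)\bigr)$$

is empty or again has the same form as $E$. Repeating the step, we partition $E$ into sets $Q_l$ with $2^{-M(Q_l)}\le2^{-t}/m_l$. Here the $m_l$ are the sizes of the successive remainders, and so they are distinct integers between $1$ and $k$. Lemma 4 for $-M$ gives $-M(E)\le1-t+\log_2H_k$. As $L'$ was arbitrary, $\alpha^*(s)\ge t-\log_2(2H_k)$.

The last assertion is proved in Example 4. ∎

We do not know whether the factor $H_k$ can be removed. For a linear order the gap between $\hat\alpha$ and $\bar\alpha$ is bounded independently of $k$. Moreover $\mathscr D$ is then the family of intervals, and replacement on $\mathscr D$ is cheap.

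The recursion of Bladt, Henzi, van den Heuvel and Ziegel (2026), written with splits into two parts, is as follows. Put $N=M$ on single points. For a longer interval $I$, let $N(I)$ be the point nearest to $M(I)$ in

$$\Bigl[\max_{I=I_1+I_2}\min\{N(I_1),N(I_2)\},\ \min_{I=I_1+I_2}\max\{N(I_1),N(I_2)\}\Bigr],\tag{3}$$

where $I_1$ and $I_2$ are nonempty intervals. They show that the recursion is well defined. For completeness we verify this below for arbitrary $M$.

**THEOREM 4.** *Let the order be linear.*

(a) *$\bar\alpha-\hat\alpha\le2\delta$, and the constant 2 cannot be lowered.*

(b) *The function $N$ is a Cauchy mean value function on the intervals, and $|N(I)-M(I)|\le\delta\lceil\log_2k\rceil$ for every interval $I$. No method of replacement can guarantee less than half of this bound.*

**PROOF.** (a) Let $s_1\ll\dots\ll s_k$ and write $M[a,b]=M(\{s_a,\dots,s_b\})$. Suppose the inequality fails at $s_j$. After adding a constant to $M$ we may assume $\bar\alpha(s_j)=T=-\hat\alpha(s_j)$ with $T>\delta$.

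For every $a\le j$ there is then a $b\ge j$ with $M[a,b]\le-T$. For every $b\ge j$ there is an $a\le j$ with $M[a,b]\ge T$. By finiteness there is a periodic sequence $a_1,b_1,a_2,b_2,\dots$ such that

$$M[a_i,b_i]\le-T,\qquad M[a_{i+1},b_i]\ge T.$$

Start the sequence so that $a_1$ is the largest of the $a_i$.

We have $M[a_1,b_1]<0$. Suppose that $M[a_1,b_i]<0$. Then $a_{i+1}\ne a_1$, so $a_{i+1}<a_1$. Split $[a_{i+1},b_i]$ just before $a_1$. Since $T>\delta$, (1) gives $M[a_{i+1},a_1-1]>0$. Splitting $[a_{i+1},b_{i+1}]$ at the same place, we obtain from (1) that $M[a_1,b_{i+1}]<0$. By induction $a_{i+1}\ne a_1$ for every $i\ge1$, contrary to periodicity. Example 5 shows that the constant is best possible.

(b) Assume that $N$ is defined and has the mean value property on the proper subintervals of $I$. If (3) were empty, there would be splits $I=I_1+I_2=J_1+J_2$ and a number $t$ with

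$$N(I_1),\,N(I_2)>t>N(J_1),\,N(J_2).$$

The two splits differ, so we may label their parts so that $I_1$ is a proper subinterval of $J_1$. Let $Q=J_1-I_1$. From $J_1=I_1+Q$ we get $N(Q)<t$. From $I_2=Q+J_2$ we then get $N(I_2)<t$, a contradiction. So $N(I)$ is defined, and the mean value property extends to $I$.

We claim that every interval $I$ can be partitioned into intervals on each of which $M\ge N(I)$. If $M(I)\ge N(I)$, take $I$ itself. Otherwise $N(I)$ is the left endpoint of (3), so some split has $N(I_1),N(I_2)\ge N(I)$, and the claim follows by induction. Lemma 4 now gives $M(I)\ge N(I)-\delta\lceil\log_2k\rceil$. The opposite bound follows by symmetry. For the last assertion see Example 2. ∎

The following examples illustrate the bounds and establish the remaining claims of sharpness. Multiplying an example with defect at most 1 by $\delta$ gives the general case.

**EXAMPLE 1.** In the first counterexample for the mode given by Robertson and Wright (1974, Example 5), $s_1\ll s_2$, and $M$ takes the values $1$, $2$ and $0$ on $\{s_1\}$, $\{s_2\}$ and $S$. Thus $\delta(M)=1$ and $\hat\alpha(s_1)=0$. With $\theta=\alpha$ there is equality in Theorem 2, so their counterexample is as bad as its defect permits.

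**EXAMPLE 2.** Suppose the observations are categorical, and let $M(A)$ be the entropy, in bits, of the pooled sample. The entropy of a mixture of two distributions exceeds the corresponding average of their entropies by an amount between $0$ and $1$. Hence $\delta(M)\le1$.

If the $k$ samples have equal size and each is concentrated on a category of its own, then $M(A)=\log_2|A|$. Rounding up keeps the defect at most 1, so consider $M(A)=\lceil\log_2|A|\rceil$ on a linear order. Here $\alpha\equiv0$ and $\hat\alpha(s_k)=\lceil\log_2k\rceil$, which gives equality in Theorem 2 with $\theta\equiv0$. Any Cauchy mean value function $N$ on the intervals has $N(S)\le\max_sN(\{s\})$. It therefore differs from $M$ by at least $\frac12\lceil\log_2k\rceil$ on some interval.

**EXAMPLE 3.** Let $s_1\ll s_2$, $M(\{s_1\})=0$, $M(\{s_2\})=T>0$ and $M(S)=-1$. The defect is 1. The unmodified algorithm removes all of $S$ in its first step and assigns the value $-1$ to $s_2$. However, $\hat\alpha(s_2)=T$, and $T$ is arbitrary.

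**EXAMPLE 4.** Let $m=k-2$, $T=\lceil\log_2m\rceil$ and $S=\{s,y\}+Z$ with $Z=\{z_1,\dots,z_m\}$. Take the order generated by

$$z_1\ll z_2\ll\dots\ll z_m,\qquad s\ll y,\qquad z_1\ll y.$$

It has width two. Put $M(A)=-\lceil\log_2|A\cap Z|\rceil$ if $A$ meets $Z$. On the remaining sets put $M(\{y\})=M(\{s,y\})=-T$ and $M(\{s\})=0$.

If $A$ and $B$ both meet $Z$, then (1) holds with $\delta=1$ as in Example 2. In every other case $M(A+B)$ equals $M(A)$ or $M(B)$. So $\delta(M)\le1$.

Let $L\ni s$. If $z_1\in L$, then $L=S$, and $L'=\varnothing$ gives $M(L-L')=-T$. If $z_1\notin L$, then $L'=\{z_2,\dots,z_m\}$ gives $L-L'=\{s,y\}$, with the same value. Hence $\hat\alpha(s)\le-T$.

Now let $L'\not\ni s$. If $Z\subset L'$, then $y\in L'$, and $L=\{s,y\}$ gives $L-L'=\{s\}$. Otherwise let $z_j$ be the highest point of $Z-L'$, and take $L=\{s,y,z_j,\dots,z_m\}$. Then $L-L'$ meets $Z$ in one point. In both cases $M(L-L')=0$, so $\bar\alpha(s)\ge0$.

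**EXAMPLE 5.** On $s_1\ll s_2\ll s_3$ put

$$M(\{s_2\})=M(S)=1,\qquad M(\{s_1,s_2\})=M(\{s_2,s_3\})=-1,$$

and $M=0$ on the other three sets. Inspection of the six disjoint pairs shows that $\delta(M)=1$. Here $\hat\alpha(s_2)=-1$ and $\bar\alpha(s_2)=1$, so equality holds in Theorem 4(a).
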